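# When can dense functional data be treated as perfectly recorded? Sharp sampling exponents for smooth statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sample of $n$ random curves from a Hölder ball of order $p>1/2$ is recorded at $N=n^{\beta+o(1)}$ equally spaced points, with independent errors having moments of all orders. The question is when the data can be converted into curves that any smooth statistic may use in place of the true ones, at a cost of $o_P(n^{-1/2})$. For $\beta>1/(2p)$, the exponent needed for the mean alone, $n$ curves are constructed whose empirical averages are oracle efficient simultaneously over bounded sets of analytic functionals, and of Gevrey functionals of any order below $p+1$. Simultaneous confidence bands follow. Processing each curve separately requires the exponent $1/(2p)+1/2$. The order $p+1$ is exact. From that order on, the critical exponent over all methods of reconstruction jumps to $1/(2p)+1/2$ for a statistic that is fixed but not disclosed to the method, and to $1/(2p)+1$ for all statistics simultaneously. The construction is not claimed to be computationally efficient.

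**Keywords:** confidence band; functional data; Gevrey class; oracle efficiency; phase transition; spline

*AMS Subject Classifications*: Primary: 62R10; Secondary: 62G20, 62C20

## 1. Introduction

Much of functional data analysis is developed for curves that are known in their entirety (see, e.g. Ramsay and Silverman 2005; Ferraty and Vieu 2006). What is available in practice is

$$Y_{ij}=\eta_i(j/N)+\varepsilon_{ij},\qquad 1\le i\le n,\quad 1\le j\le N, \tag{1}$$

where $\eta_1,\dots,\eta_n$ are iid random curves on $[0,1]$ and the $\varepsilon_{ij}$ are measurement errors. The customary remedy is to build curves $\hat\eta_i$ from the data, once, and to use them in whatever analysis comes later.

Cao, Yang, and Todem (2012) showed that a spline estimator of a mean function of smoothness $p$ is *oracle efficient* when $N$ slightly exceeds $n^{1/(2p)}$: it is uniformly within $o_P(n^{-1/2})$ of the average of the true curves. They regarded this as a partial justification for treating the curves as perfectly recorded. A full justification should cover nonlinear statistics too, with one set of curves serving them all.

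Earlier work follows two lines. The first designs an estimator for each target. Cai and Yuan (2011) and Berger, Hermann, and Holzmann (2023) obtained minimax rates for the mean, Cao, Wang, Li, and Yang (2016) proved oracle efficiency for the covariance, and Hall, Müller, and Wang (2006) and Yan and Yao (2026) treated principal components. These results do not supply curves that are valid for other statistics. The second line recovers the curves individually. Zhang and Chen (2007), working with random designs, showed that the error of each smoothed curve is negligible when $N\ge n^\beta$ with $\beta>1+1/(2p)$. Yao, Müller, and Wang (2005) and Hörmann and Jammoul (2022) borrowed strength across subjects, but did not give root-$n$ guarantees for general statistics of the recovered curves. For vectors with a smooth density, Liang (2025) constructed denoisers that match smooth test functions to higher order. We know of no previous determination of the sampling density needed by an all-purpose reconstruction of curves.

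In this paper, we find the critical exponent of $N$ for statistics of every Gevrey order $\gamma\ge1$, for curves in a Hölder ball of order $p>1/2$ and errors with all moments. Order $\gamma=1$ means analytic. The exponents are as follows.

| Statistics | Each statistic, undisclosed to the method | All statistics simultaneously |
|---|---|---|
| $1\le\gamma<p+1$ | $1/(2p)$ | $1/(2p)$ |
| $\gamma\ge p+1$ | $1/(2p)+1/2$ | $1/(2p)+1$ |

For $p=2$, the three densities are $n^{1/4}$, $n^{3/4}$ and $n^{5/4}$. The first row says that the exponent sufficient for the mean is sufficient for all analytic statistics at once. No method that processes the curves separately achieves this. The lower bounds in the second row apply to every method, including those that pool subjects or impute at random. In particular, the exponent of Zhang and Chen (2007) cannot be lowered for simultaneous inference over all infinitely differentiable statistics.

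The value $p+1$ comes from comparing two distances. A Gevrey functional is determined, up to a negative power of $n$, by its Taylor polynomial of degree $\log n$ within distance about $(\log n)^{1-\gamma}$. On the other hand, $n$ curves in the Hölder ball can be about $(\log n)^{-p}$ apart. Subjects can share information when the first distance is the larger.

Several of our tools are borrowed. Taylor expansions with unbiasedly estimated terms are treated in Nemirovski (2000). We use the sample-splitting form of Koltchinskii and Li (2023), with the logarithmic degree that Chang and Kuchibhotla (2026) used for a Gevrey functional of a single mean. Hyperbolic truncation of multilinear terms appears in Robins, Li, Tchetgen, and van der Vaart (2008). Fitting a distribution to local moments is the idea of Han, Jiao, and Weissman (2018). Our lower bounds involve a bias–variance trade-off in the spirit of Low (1995) and Derumigny and Schmidt-Hieber (2023), and localised test functionals as in Nemirovski (2000).

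Section 2 gives the assumptions and theorems. Section 3 constructs the curves and decomposes their error. Section 4 discusses tuning and computation. The appendix contains the proofs.

## 2. Main results

Write $\|x\|$ for the supremum norm on $C[0,1]$. With $\bar p=\lceil p\rceil$, let

$$\|x\|_{(p)}=\max_{0\le k<\bar p}\|x^{(k)}\|+\sup_{t\ne t'}\frac{|x^{(\bar p-1)}(t)-x^{(\bar p-1)}(t')|}{|t-t'|^{p-\bar p+1}},\qquad \mathcal B=\{x:\|x\|_{(p)}\le A\}.$$

The ball $\mathcal B$ is convex and compact in $C[0,1]$. We work under three assumptions.

**(A1)** The curves $\eta_i$ are iid with a law $P$ concentrated on $\mathcal B$, and $p>1/2$.

**(A2)** Given the curves, the errors are independent with mean zero, and their $q$th absolute moments are at most $A_q<\infty$ for $q=2,3,\dots$. The constants $A_q$ admit $N(0,\sigma^2)$ errors for some $\sigma>0$.

**(A3)** As $n\to\infty$, $\log N/\log n\to\beta\in(0,\infty)$.

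A *model* is a joint distribution satisfying (A1) and (A2). The error distributions are unknown and may vary with $i$, $j$ and the curves. Unlike Cao et al. (2012), we impose smoothness of order $p$ on the trajectories and not only on their mean.

For $\gamma,R\ge1$ and $S\subset C[0,1]$, let $\mathcal G_\gamma(R,S)$ consist of the infinitely Fréchet differentiable $f:C[0,1]\to\mathbb R$ such that

$$\sup_{x\in S}\|f^{(k)}(x)\|\le R^{k+1}(k!)^\gamma,\qquad k=0,1,2,\dots,$$

where derivatives carry the norm of multilinear forms. Put $\mathcal G_\gamma(R)=\mathcal G_\gamma(R,C[0,1])$. For suitable $R$, the class $\mathcal G_1(R,\mathcal B)$ contains

$$x(t),\qquad x(t)x(t'),\qquad \int x^4,\qquad \cos\int xh,\qquad \frac1{1+\exp(\int xh)},\qquad \exp\Big\{-\int(x-h)^2\Big\}$$

for all $t,t'$ and all $h$ in a bounded set.

Our first theorem is the following.

**THEOREM 2.1** *Under Assumptions (A1)–(A3) with $\beta>1/(2p)$, there are curves $\hat\eta_1,\dots,\hat\eta_n\in\mathcal B$, depending only on the data, $p$ and $A$, such that $\max_i\|\hat\eta_i-\eta_i\|=o_P(1)$ and, for all $1\le\gamma<p+1$, $R\ge1$ and $\epsilon>0$,*

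$$\sup_{f\in\mathcal G_\gamma(R,\mathcal B)}\Big|\frac1n\sum_{i=1}^nf(\hat\eta_i)-\frac1n\sum_{i=1}^nf(\eta_i)\Big|=O_P\big\{n^\epsilon(nN)^{-p/(2p+1)}\big\}, \tag{2}$$

*uniformly over models. In particular, the left-hand side is $o_P(n^{-1/2})$.*

*Remark 2.2* If all curves coincide and the errors are normal, model (1) is a nonparametric regression with $nN$ observations. Apart from $n^\epsilon$, the rate in Equation (2) is the usual rate for a single point value in that problem.

The uniformity in $f$ extends the theorem beyond averages. Suppose a kernel of $m$ curves belongs to $\mathcal G_\gamma(R,\mathcal B)$ in each argument when the others are fixed in $\mathcal B$. Replacing one argument at a time shows that its $V$-statistic changes by at most $m$ times the left-hand side of Equation (2). Likewise, estimating equations built from this class change by $o_P(n^{-1/2})$ uniformly in the parameter.

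Next, let $\mathcal S$ be a compact subset of a Euclidean space and $\{f_s:s\in\mathcal S\}$ a family of functionals. Put $\mu(s)=Ef_s(\eta_1)$ and $G(s,s')=\mathrm{cov}\{f_s(\eta_1),f_{s'}(\eta_1)\}$. Let $\hat\mu$ and $\hat G$ be the empirical mean and covariance of the $f_s(\hat\eta_i)$. Let $\hat Q_{1-\alpha}$ be the $(1-\alpha)$-quantile of the absolute maximum of a centred Gaussian process with covariance $\hat G(s,s')\{\hat G(s,s)\hat G(s',s')\}^{-1/2}$.

**COROLLARY 2.3** *Under the assumptions of Theorem 2.1, let $P$ be fixed. Suppose that $\{f_s\}\subset\mathcal G_\gamma(R,\mathcal B)$ with $\gamma<p+1$, that $\sup_{x\in\mathcal B}|f_s(x)-f_{s'}(x)|\le C|s-s'|^c$ for some $C,c>0$, and that $\inf_sG(s,s)>0$. Then, for $\alpha\in(0,1)$, the band*

$$\hat\mu(s)\pm n^{-1/2}\hat G(s,s)^{1/2}\hat Q_{1-\alpha},\qquad s\in\mathcal S, \tag{3}$$

*covers $\mu$ with probability tending to $1-\alpha$.*

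We now turn to what cannot be done. A *reconstruction* is any probability measure $\hat P$ on $C[0,1]$ computed from the data and, possibly, independent random numbers. It may use any number of curves with any non-negative weights. It is *curve-by-curve* if $\hat P=n^{-1}\sum_i\hat P_i$, where the probability measure $\hat P_i$ uses only the data of subject $i$ and its own independent random numbers. Write

$$\hat Pf=\int f\,d\hat P,\qquad P_nf=n^{-1}\sum_if(\eta_i),\qquad \Delta f=\hat Pf-P_nf.$$

A sequence of reconstructions is *oracle efficient of order $\gamma$* if, for all $R\ge1$ and $\epsilon>0$,

$$\sup_{\text{models}}\ \sup_{f\in\mathcal G_\gamma(R)}\Pr(n^{1/2}|\Delta f|>\epsilon)\to0.$$

It is *simultaneously oracle efficient of order $\gamma$* if this holds with the supremum over $f$ inside the (outer) probability.

**THEOREM 2.4** *Under Assumptions (A1)–(A3), define for $\gamma\ge1$*

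$$\beta_\gamma=\frac1{2p}+\frac12\,\mathbf 1(\gamma\ge p+1),\qquad \beta^*_\gamma=\frac1{2p}+\mathbf 1(\gamma\ge p+1).$$

*(i) An oracle efficient reconstruction of order $\gamma$ exists if $\beta>\beta_\gamma$, and none exists if $\beta<\beta_\gamma$.*

*(ii) A simultaneously oracle efficient reconstruction of order $\gamma$ exists if $\beta>\beta^*_\gamma$, and none exists if $\beta<\beta^*_\gamma$.*

*The positive statements are attained with $n$ equally weighted curves. The negative statements hold even if the errors are known to be iid $N(0,\sigma^2)$.*

The next theorem shows that pooling is indispensable in Theorem 2.1, and that the failure above order $p+1$ is not an artefact of uniformity.

**THEOREM 2.5** *Under Assumptions (A1)–(A3), let $\beta<1/(2p)+1/2$ and let the errors be iid $N(0,\sigma^2)$.*

*(i) No curve-by-curve reconstruction is oracle efficient of order $1$.*

*(ii) If $\gamma>p+1$, then for every sequence of reconstructions there are a law $P$ and a functional $f\in\mathcal G_\gamma(1)$, neither depending on $n$, for which $n^{1/2}\Delta f$ is not bounded in probability.*

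*Remark 2.6* For $\gamma\ge p+1$, our upper bounds use only two bounded derivatives. The same exponents therefore hold for the classes of functionals with bounded derivatives up to any fixed order $k\ge2$. We do not treat $\beta$ equal to a critical exponent, $p\le1/2$, or non-smooth statistics such as quantiles. The laws that force the larger exponents for $\gamma\ge p+1$ are not Gaussian and do not have bounded rank, so such structure might lower those exponents.

## 3. Error decomposition for the reconstructed curves

In this section, we construct the curves of Theorem 2.1 and split their error into three parts.

Let $\mathcal H_K$ be the space of continuous splines of degree at most $\bar p$ on $K$ equal cells of $[0,1]$. Such a spline is determined by its values at the nodes $t_J=J/(\bar pK)$, $0\le J\le\bar pK$. Given data on a subgrid $\{j/N:j\equiv b \bmod m\}$, define a linear smoother with values in $\mathcal H_K$ as follows. For each node, fit a polynomial of degree $\bar p-1$ by least squares to the data in a fixed cell containing that node, and take the fitted value at the node.

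Set

$$r=\lceil\log n\rceil,\qquad K_0=\Big\lceil\frac{\log n}{\log\log n}\Big\rceil,\qquad K_\ell=2^\ell K_0,\qquad L=\Big\lceil\frac{\log_2(nN)}{2p+1}\Big\rceil,$$

$$\tau=AK_0^{-p},\qquad \varrho=(\tau\log\log n)^{-1}.$$

Split the grid into the $r+1$ subgrids $j\equiv b \bmod (r+1)$, $0\le b\le r$. Let $S_{b,\ell}$ be the smoother from subgrid $b$ into $\mathcal H_{K_\ell}$, with $S_{b,-1}=0$. Note that $K_L=n^{\theta+o(1)}$ with $\theta=(1+\beta)/(2p+1)$, and that $\theta<\beta$ when $\beta>1/(2p)$.

The logarithm of the $\epsilon$-covering number of $\mathcal B$ in the supremum norm is at most $C(A/\epsilon)^{1/p}$ (van der Vaart and Wellner 1996, Theorem 2.7.1). Hence there is a $\tau$-net $\mathcal A\subset\mathcal B$ with

$$|\mathcal A|\le e^{CK_0}=n^{o(1)}. \tag{4}$$

Let $a_i$ be the element of $\mathcal A$ nearest to $S_{0,0}Y_i$, with ties broken in a fixed order. For $1\le b\le r$ and $0\le\ell\le L$, put

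$$u_{ib\ell}=(S_{b,\ell}-S_{b,\ell-1})(Y_i-a_i)\in\mathcal H_{K_\ell}.$$

Our proxy for $f(\eta_i)$ is

$$T_if=f(a_i)+\sum_{k=1}^r\frac1{k!}\sum_{\ell_1+\dots+\ell_k\le L}f^{(k)}(a_i)[u_{i1\ell_1},\dots,u_{ik\ell_k}]. \tag{5}$$

Let $\mathcal F_n$ be the class of infinitely differentiable $f$ with $\|f^{(k)}(x)\|\le k!\varrho^k$ for $x\in\mathcal B$ and $0\le k\le r+1$. We define $(\hat\eta_1,\dots,\hat\eta_n)$ as a minimiser of

$$\Psi(x_1,\dots,x_n)=\sup_{f\in\mathcal F_n}\Big|\frac1n\sum_{i=1}^n\{f(x_i)-T_if\}\Big|\quad\text{subject to } x_i\in\mathcal B,\ \|x_i-a_i\|\le C_1\tau. \tag{6}$$

Here $C_1=2C_S+3$, with $C_S$ from Lemma A.1. For given $a_1,\dots,a_n$, the feasible set is non-empty and compact, and $\Psi$ is jointly continuous in its arguments and the data. A measurable minimiser therefore exists.

On the event $\Omega=\{\max_i\|\eta_i-a_i\|\le C_1\tau\}$ the true curves are feasible. The empirical measure of the $\hat\eta_i$ then satisfies

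$$\sup_{f\in\mathcal F_n}|\Delta f|\le2\Psi(\eta_1,\dots,\eta_n),\qquad \max_i\|\hat\eta_i-\eta_i\|\le2C_1\tau. \tag{7}$$

Let $E_0$ denote expectation given the curves and the data on subgrid $0$. Let $\Pi_if$ be the Taylor polynomial of $f$ of degree $r$ about $a_i$, evaluated at $\eta_i$. Then

$$\frac1n\sum_i\{T_if-f(\eta_i)\}=\tilde t(f)+\tilde b(f)+\tilde e(f), \tag{8}$$

where $\tilde t$, $\tilde b$ and $\tilde e$ are the averages over $i$ of $\Pi_if-f(\eta_i)$, $E_0T_if-\Pi_if$ and $T_if-E_0T_if$, respectively. The next three propositions hold under the assumptions of Theorem 2.1, uniformly over models.

**PROPOSITION 3.1** *As $n\to\infty$, $\Pr(\Omega)\to1$.*

**PROPOSITION 3.2** *For each $p'\in(0,p)$ and large $n$, on $\Omega$,*

$$\sup_{f\in\mathcal F_n}|\tilde t(f)|\le e^{-r\log\log\log n/2},\qquad \sup_{f\in\mathcal F_n}|\tilde b(f)|\le2^{-p'L}.$$

**PROPOSITION 3.3** *For each $\epsilon>0$ and large $n$, on $\Omega$,*

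$$E_0\sup_{f\in\mathcal F_n}|\tilde e(f)|\le n^\epsilon(nN)^{-p/(2p+1)}.$$

The bound on $\tilde t$ is smaller than every power of $1/n$, and $2^{-p'L}\le(nN)^{-p'/(2p+1)}$. Moreover, for $k\le r+1$,

$$R^k(k!)^\gamma\le k!\{R(r+1)^{\gamma-1}\}^k,\qquad\text{while}\qquad \varrho=(\log n)^{p+o(1)}.$$

Thus $\mathcal G_\gamma(R,\mathcal B)\subset R\mathcal F_n$ for large $n$ whenever $\gamma<p+1$. Equations (7) and (8) and the three propositions now give Theorem 2.1. Its last assertion holds because $p\theta>1/2$.

The lower bounds rest on one more proposition. Its probabilities include the random choice of $P$ and $f$, which is not revealed to the reconstruction.

**PROPOSITION 3.4** *Assume (A3) and iid $N(0,\sigma^2)$ errors. Fix an interval $I\subset[0,1]$, $A>0$, $\gamma\ge p+1$ and $\epsilon>0$. There is $R\ge1$, with $R=1$ if $\gamma>p+1$, such that the following hold for large $n$.*

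*(a) There are a random law $P$ on curves in $\mathcal B$ supported in $I$, and a random $f\in\mathcal G_\gamma(R)$ depending only on the restriction of its argument to $I$, such that every reconstruction satisfies*

$$\Pr\{|\Delta f|\ge n^{-\epsilon}N^{-p/(p+1)}\}\ge1/6.$$

*(b) There is a random law $P$ on $\mathcal B$ such that every reconstruction satisfies*

$$\Pr\Big\{\sup_{f\in\mathcal G_\gamma(R)}|\Delta f|\ge n^{-\epsilon}N^{-p/(2p+1)}\Big\}\ge1/2.$$

## 4. Implementation

The construction requires neither $\gamma$ and $R$ nor any estimate of the error variances. Once the curves are available, $\hat Q_{1-\alpha}$ in Equation (3) is the conditional $(1-\alpha)$-quantile of

$$\sup_s\ \{n\hat G(s,s)\}^{-1/2}\Big|\sum_iZ_i\{f_s(\hat\eta_i)-\hat\mu(s)\}\Big|,$$

with iid standard normal $Z_i$, and can be simulated.

The radius $A$ need not be known. The proofs of Propositions 3.1–3.3 condition on the curves and remain valid for any radius $A_n$ with $1\le A_n\le\log n$. One may therefore take $A_n=\log\log n$.

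The same observation covers a fixed Gaussian law with $\|\eta_1\|_{(p)}<\infty$ almost surely. By Fernique's theorem, $E\exp(c\|\eta_1\|_{(p)}^2)<\infty$ for some $c>0$. Hence all $n$ curves lie in the ball of radius $A_n=(\log n)^{1/2}\log\log n$ with probability tending to one. Then $\varrho=(\log n)^{p-1/2+o(1)}$, and Equation (2) holds over $\mathcal G_\gamma(R)$ for $\gamma<p+1/2$, which includes the analytic case.

The minimisation in Equation (6) is not convex, and we have no efficient algorithm for it. The bounds also take effect only for very large $n$. Theorem 2.1 should thus be read as a statement of what the data permit, and no numerical results are reported.

## References

Berger, M., Hermann, P., and Holzmann, H. (2023), 'From Dense to Sparse Design: Optimal Rates under the Supremum Norm for Estimating the Mean Function in Functional Data Analysis', arXiv:2306.04550.

Cai, T.T., and Yuan, M. (2011), 'Optimal Estimation of the Mean Function Based on Discretely Sampled Functional Data: Phase Transition', *The Annals of Statistics*, 39, 2330–2355.

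Cao, G., Wang, L., Li, Y., and Yang, L. (2016), 'Oracle-Efficient Confidence Envelopes for Covariance Functions in Dense Functional Data', *Statistica Sinica*, 26, 359–383.

Cao, G., Yang, L., and Todem, D. (2012), 'Simultaneous Inference for the Mean Function Based on Dense Functional Data', *Journal of Nonparametric Statistics*, 24, 359–377.

Chang, W., and Kuchibhotla, A.K. (2026), 'Sharp Debiasing for Smooth Functional Estimation in Banach Spaces', arXiv:2604.01470.

Cole, B.J., and Gamelin, T.W. (1986), 'Representing Measures and Hardy Spaces for the Infinite Polydisk Algebra', *Proceedings of the London Mathematical Society*, 53, 112–142.

Derumigny, A., and Schmidt-Hieber, J. (2023), 'On Lower Bounds for the Bias-Variance Trade-Off', *The Annals of Statistics*, 51, 1510–1533.

Ferraty, F., and Vieu, P. (2006), *Nonparametric Functional Data Analysis: Theory and Practice*, New York: Springer.

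Hall, P., Müller, H.G., and Wang, J.L. (2006), 'Properties of Principal Component Methods for Functional and Longitudinal Data Analysis', *The Annals of Statistics*, 34, 1493–1517.

Han, Y., Jiao, J., and Weissman, T. (2018), 'Local Moment Matching: A Unified Methodology for Symmetric Functional Estimation and Distribution Estimation under Wasserstein Distance', *Proceedings of Machine Learning Research*, 75, 3189–3221.

Hörmander, L. (1990), *The Analysis of Linear Partial Differential Operators I* (2nd ed.), Berlin: Springer.

Hörmann, S., and Jammoul, F. (2022), 'Consistently Recovering the Signal from Noisy Functional Data', *Journal of Multivariate Analysis*, 189, 104886.

Koltchinskii, V., and Li, M. (2023), 'Functional Estimation in High-Dimensional and Infinite-Dimensional Models', arXiv:2310.16129.

Liang, T. (2025), 'Distributional Shrinkage I: Universal Denoiser Beyond Tweedie's Formula', arXiv:2511.09500.

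Low, M.G. (1995), 'Bias-Variance Tradeoffs in Functional Estimation Problems', *The Annals of Statistics*, 23, 824–835.

Nemirovski, A. (2000), 'Topics in Non-parametric Statistics', in *Lecture Notes in Mathematics*, Vol. 1738, Berlin: Springer.

Ramsay, J.O., and Silverman, B.W. (2005), *Functional Data Analysis* (2nd ed.), New York: Springer.

Robins, J., Li, L., Tchetgen, E., and van der Vaart, A. (2008), 'Higher Order Influence Functions and Minimax Estimation of Nonlinear Functionals', *IMS Collections*, 2, 335–421.

Tsirelson, B.S. (1975), 'The Density of the Distribution of the Maximum of a Gaussian Process', *Theory of Probability and Its Applications*, 20, 847–856.

Tsybakov, A.B. (2009), *Introduction to Nonparametric Estimation*, New York: Springer.

van der Vaart, A.W., and Wellner, J.A. (1996), *Weak Convergence and Empirical Processes*, New York: Springer.

Yan, S., and Yao, F. (2026), 'Functional Principal Component Analysis: Minimax Optimality from Sparse to Dense Designs and Beyond', arXiv:2611.24228.

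Yao, F., Müller, H.G., and Wang, J.L. (2005), 'Functional Data Analysis for Sparse Longitudinal Data', *Journal of the American Statistical Association*, 100, 577–590.

Zhang, J.T., and Chen, J. (2007), 'Statistical Inferences for Functional Data', *The Annals of Statistics*, 35, 1052–1079.

## Appendix

The positive constants $C$ and $c$ may change from line to line. They never depend on $n$, $N$ or the order $k$ of a derivative. In Lemmas A.1 and A.2 and Propositions 3.1–3.3, they do not depend on $A$ either.

### A.1. Preliminaries

Let $B_{K,J}$ be the nodal basis of $\mathcal H_K$, so that $w=\sum_Jw(t_J)B_{K,J}$ for $w\in\mathcal H_K$. Rescaling each cell to $[0,1]$ shows that, for real or complex $c_J$,

$$\Big\|\sum_Jc_JB_{K,J}\Big\|\le C\max_J|c_J|. \tag{A.1}$$

**LEMMA A.1** *Let $S$ be the smoother into $\mathcal H_K$ from a subgrid $j\equiv b\bmod m$, and let $mK/N$ be sufficiently small. Then $\|Sx-x\|\le C_S\|x\|_{(p)}K^{-p}$. Under Assumption (A2), for $\nu>1/2$, $q\ge2$ and real $c_i$, conditionally on the curves,*

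$$\Big(E\Big\|\sum_ic_iS\varepsilon_i\Big\|^q\Big)^{1/q}\le C_{q,\nu}K^\nu(m/N)^{1/2}\Big(\sum_ic_i^2\Big)^{1/2}.$$

*Proof* A cell contains of the order of $N/(mK)$ equally spaced points of the subgrid. After rescaling, the normalised Gram matrix of the monomials is a Riemann sum for a fixed positive definite matrix. Its inverse is therefore bounded.

Each nodal value is thus a weighted sum over one cell, with weights bounded by $CmK/N$, that reproduces polynomials of degree $\bar p-1$. Taylor's formula bounds both the nodal bias and the error of interpolating $x$ at the nodes by $C\|x\|_{(p)}K^{-p}$. Equation (A.1) gives the first claim.

For independent centred variables, the Marcinkiewicz–Zygmund and Minkowski inequalities give $\|\sum X_l\|_{L^q}\le C_q(\sum\|X_l\|_{L^q}^2)^{1/2}$. Each nodal value of $\sum_ic_iS\varepsilon_i$ therefore has $L^q$ norm at most $C_q(mK/N)^{1/2}(\sum c_i^2)^{1/2}$. The maximum over nodes costs a factor $(CK)^{1/q}$. It remains to increase $q$ until $1/2+1/q\le\nu$. ∎

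The next lemma is the source of uniformity in $f$. Because the forms are symmetric, the base dimension $K_0$ is paid for once, through $e^{CK_0}$, and not once per argument. The proof adapts the reproducing formula for the Hardy space of a polydisc (Cole and Gamelin 1986).

**LEMMA A.2** *Fix $\nu>1/2$, and let $k\ge1$ and $0\le\ell_2,\dots,\ell_k\le L$. For $i$ in a set of at most $n$ indices, let $\zeta_i\in\mathcal H_{K_L}$ and $w_{ij}\in\mathcal H_{K_{\ell_j}}$, $2\le j\le k$, be random. Suppose the $k$ families $(\zeta_i)_i,(w_{i2})_i,\dots,(w_{ik})_i$ are independent, $E\|w_{ij}\|^2\le s_j^2$, and $E\|\sum_ic_i\zeta_i\|\le s_1(\sum_ic_i^2)^{1/2}$ for all real $c_i$. Then*

$$E\sup_M\Big|\sum_iM[\zeta_i,w_{i2},\dots,w_{ik}]\Big|\le C^ke^{CK_0}n^{1/2}s_1\prod_{j=2}^k2^{\nu\ell_j}s_j,$$

*where $M$ ranges over symmetric $k$-linear forms on $C[0,1]$ of norm at most one, and $C$ depends only on $p$ and $\nu$.*

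*Proof* Put $\nu_0=(\nu-1/2)/2$. For $\iota=(\ell,J)$ with $0\le\ell\le L$ and $0\le J\le\bar pK_\ell$, let

$$e_\iota=2^{-\nu_0\ell}B_{K_\ell,J},\qquad y_\iota=2^{-1-(\nu-\nu_0)\ell}.$$

Then $y_\iota\le1/2$ and $\sum_\iota y_\iota^2\le CK_0$. Expanding $w_{ij}$ in the basis of its own level gives

$$w_{ij}=\sum_\iota w_{ij\iota}e_\iota,\qquad |w_{ij\iota}|\le2^{1+\nu\ell_j}\|w_{ij}\|\,y_\iota.$$

For a multi-index $\mathbf m=(m_\iota)$ with total $k-1$, let $W_{\mathbf m}$ be the set of words $(\iota_2,\dots,\iota_k)$ in which each $\iota$ occurs $m_\iota$ times. Let $h_{i,\mathbf m}$ be the average of $\prod_jw_{ij\iota_j}$ over $W_{\mathbf m}$. Take independent $z_\iota$, uniform on the unit circle, and define

$$g=\sum_\iota z_\iota e_\iota,\qquad H_i=\sum_{\mathbf m}h_{i,\mathbf m}\,\bar z^{\mathbf m}.$$

By Equation (A.1), $\|g\|\le C$.

Extend $M$ to complex functions by complex multilinearity, which multiplies its norm by at most $2^k$. By symmetry, $M[\zeta,e_{\iota_2},\dots,e_{\iota_k}]$ takes a common value $M_{\mathbf m}(\zeta)$ on $W_{\mathbf m}$. The monomials $z^{\mathbf m}$ are orthonormal, so

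$$M[\zeta,w_{i2},\dots,w_{ik}]=\sum_{\mathbf m}|W_{\mathbf m}|M_{\mathbf m}(\zeta)h_{i,\mathbf m}=E_z\{M[\zeta,g,\dots,g]H_i\}.$$

The supremum in the lemma is therefore at most $C^kE_z\|\sum_iH_i\zeta_i\|$. Integrating over the $\zeta_i$, with real and imaginary parts treated separately, bounds this by $2C^ks_1(\sum_iE_z|H_i|^2)^{1/2}$. Finally,

$$E_z|H_i|^2=\sum_{\mathbf m}h_{i,\mathbf m}^2\le\prod_{j=2}^k\big(2^{1+\nu\ell_j}\|w_{ij}\|\big)^2\prod_\iota(1-y_\iota^2)^{-1},$$

and the last product is at most $e^{CK_0}$. Jensen's inequality and independence complete the proof. ∎

The third lemma provides test functionals. Its cut-off is the classical infinite convolution of Hörmander (1990, Theorem 1.3.5).

**LEMMA A.3** *Let $\gamma>1$ and let $m\ge1$ be an integer. There is a smooth $\chi:\mathbb R\to[0,1]$, equal to $1$ on $(-\infty,1/4]$ and to $0$ on $[1,\infty)$, with the following property. On any Hilbert space with norm $|\cdot|$, and for $|h|\le1$, the function $\phi(y)=\chi(|y|^2)\langle y,h\rangle$ satisfies*

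$$\|\phi^{(k)}(y)\|\le2^{1+\gamma m}(C_\gamma m^{1-\gamma})^k(k!)^\gamma,\qquad k\ge0.$$

*Proof* Put $b_j=c\,m^{\gamma-1}(m+j)^{-\gamma}$ with $c=\min\{1,(\gamma-1)/2\}$, so that $\sum_{j\ge1}b_j\le1/2$. Let $\chi(t)=\Pr(1/4+\sum_jb_jV_j>t)$, where the $V_j$ are iid uniform on $[0,1]$. Differentiating a convolution with a uniform density produces a difference quotient. Hence

$$|\chi^{(k)}|\le M_k:=\prod_{j=1}^k\frac2{b_j}\le2^{\gamma m}(C_\gamma m^{1-\gamma})^k(k!)^\gamma,$$

where we used $(m+k)!/m!\le2^{m+k}k!$. Also $M_k\ge kM_{k-1}$.

For $|y|\le1$, Faà di Bruno's formula bounds the $k$th derivative of $\chi(|y|^2)$ by

$$\sum_{j\le k/2}\frac{k!\,2^{k-2j}}{j!(k-2j)!}M_{k-j}\le M_k\sum_{j\le k/2}\binom{k-j}j2^{k-2j}\le3^kM_k.$$

Leibniz's rule gives $\|\phi^{(k)}(y)\|\le2\cdot3^kM_k$. For $|y|>1$, all derivatives vanish. ∎

### A.2. Proofs of the upper bounds

*Proof of Proposition 3.1* By Lemma A.1 and Markov's inequality,

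$$\Pr\Big(\max_i\|S_{0,0}\varepsilon_i\|>\tau\Big)\le n^{1-q\beta/2+o(1)},$$

which tends to zero for $q>2/\beta$. Outside this event, $\|S_{0,0}Y_i-\eta_i\|\le(C_S+1)\tau$ for all $i$. Since $\mathcal A$ is a $\tau$-net, $\|S_{0,0}Y_i-a_i\|\le(C_S+2)\tau$, and $\Omega$ holds. ∎

*Proof of Proposition 3.2* The segment from $a_i$ to $\eta_i$ lies in $\mathcal B$. Hence $|\tilde t(f)|\le(C_1\varrho\tau)^{r+1}$, and the first bound follows from $\varrho\tau=1/\log\log n$.

Put $x_i=\eta_i-a_i$, $v_{ib\ell}=E_0u_{ib\ell}$ for $\ell\le L$, and $v_{ib,L+1}=x_i-S_{b,L}x_i$. We have $\|x_i\|\le C_1\tau$ and $\|x_i\|_{(p)}\le2A$, so Lemma A.1 gives

$$\sum_{\ell=0}^{L+1}v_{ib\ell}=x_i,\qquad \|v_{ib\ell}\|\le C\tau2^{-p\ell}. \tag{A.2}$$

Errors on different subgrids are independent. Therefore $E_0T_if$ is Equation (5) with $u$ replaced by $v$. By Equation (A.2), $\Pi_if$ is the same expression summed over all of $\{0,\dots,L+1\}^k$. Writing $|\ell|=\ell_1+\dots+\ell_k$, we obtain

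$$|\tilde b(f)|\le\sum_{k=1}^r(C\varrho\tau)^k\sum_{|\ell|>L}2^{-p|\ell|}\le2^{-p'L}\sum_{k\ge1}\Big(\frac{C\varrho\tau}{1-2^{p'-p}}\Big)^k.$$

The last sum tends to zero. ∎

*Proof of Proposition 3.3* Choose $\nu\in(1/2,p)$ with $2\nu\theta<\beta$ and $(\nu-1/2)\theta<\epsilon$. Put

$$\psi=\tau^{-1}K_0^\nu\{(r+1)/N\}^{1/2},\qquad \vartheta=\psi2^{\nu L}=n^{\nu\theta-\beta/2+o(1)}.$$

Then $(L+1)\vartheta\to0$. For $\zeta_{ib\ell}=u_{ib\ell}-v_{ib\ell}$, Lemma A.1 and Equation (A.2) give

$$E_0\Big\|\sum_ic_i\zeta_{ib\ell}\Big\|\le C\tau\psi2^{\nu\ell}\Big(\sum_ic_i^2\Big)^{1/2},\qquad (E_0\|u_{ib\ell}\|^2)^{1/2}\le C\tau(2^{-p\ell}+\psi2^{\nu\ell}).$$

For any multilinear form $M$,

$$M[u_1,\dots,u_k]-M[v_1,\dots,v_k]=\sum_{b=1}^kM[u_1,\dots,u_{b-1},u_b-v_b,v_{b+1},\dots,v_k].$$

Apply this identity to each term of $T_if-E_0T_if$, and group the subjects by the value $a\in\mathcal A$ of $a_i$. The groups are non-random under $E_0$. Within a group, the form $f^{(k)}(a)/k!$ is the same for all subjects, is symmetric, and has norm at most $\varrho^k$.

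For fixed $(a,k,\ell_1,\dots,\ell_k,b)$, Lemma A.2 therefore bounds the contribution to $E_0\sup_f|\tilde e(f)|$ by

$$n^{-1/2}e^{CK_0}(C\varrho\tau)^k\ \psi2^{\nu\ell_b}\prod_{j\ne b}\big(2^{-(p-\nu)\ell_j}+\psi2^{2\nu\ell_j}\big).$$

We claim that, when $|\ell|\le L$,

$$\psi2^{\nu\ell_b}\prod_{j\ne b}\big(2^{-(p-\nu)\ell_j}+\psi2^{2\nu\ell_j}\big)\le\vartheta\prod_{j\ne b}\big(2^{-(p-\nu)\ell_j}+\vartheta\big).$$

To see this, expand both products and compare terms. If a term has no factor $\psi2^{2\nu\ell_j}$, use $\psi2^{\nu\ell_b}\le\vartheta$. If it has $m\ge1$ such factors, their product with $\psi2^{\nu\ell_b}$ is at most $\psi^{m+1}2^{2\nu L}\le\vartheta^{m+1}$.

The right-hand side sums over $\{0,\dots,L\}^k$ to at most $(L+1)\vartheta C^{k-1}$. Summing also over $b$, $k$ and $a$, and using Equation (4), we get

$$E_0\sup_{f\in\mathcal F_n}|\tilde e(f)|\le n^{-1/2}e^{CK_0}(L+1)\vartheta\sum_{k\ge1}k(C\varrho\tau)^k\le n^{-(1+\beta)/2+\nu\theta+o(1)}.$$

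The exponent equals $-p\theta+(\nu-1/2)\theta+o(1)$, and $(nN)^{-p/(2p+1)}=n^{-p\theta+o(1)}$. ∎

*Proof of Corollary 2.3* Bounded iid processes on $\mathcal S$ with a common Hölder bound satisfy the central limit theorem in $C(\mathcal S)$ (van der Vaart and Wellner 1996, Example 2.11.13). Thus $n^{1/2}\{P_nf_s-\mu(s)\}$ converges to a centred Gaussian process with covariance $G$. By Theorem 2.1, so does $n^{1/2}(\hat\mu-\mu)$.

Leibniz's rule puts $f_sf_{s'}$ in $\mathcal G_\gamma(2R^2,\mathcal B)$. Theorem 2.1 and the uniform law of large numbers then give $\hat G\to G$ uniformly, in probability.

Since $\hat\eta_i\in\mathcal B$, a Gaussian process with covariance $\hat G$ has increments of variance at most $C|s-s'|^{2c}$. The laws of these processes are therefore uniformly tight, and they converge weakly in probability to the same limit. The absolute maximum of a continuous centred Gaussian process on $\mathcal S$ with unit variances has a continuous distribution function (Tsirelson 1975). The asserted coverage follows. ∎

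### A.3. Proofs of the lower bounds and of Theorems 2.4 and 2.5

*Proof of Proposition 3.4* Write $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(I)$. Since $\|x\|_2\le\|x\|$, derivative bounds with respect to $\|\cdot\|_2$ imply the same bounds with respect to $\|\cdot\|$. Constants may now depend on $I$ and $A$.

*The random law.* Fix a non-zero smooth function supported in $(0,1)$. Divide one half of $I$ into $d$ equal cells, and put an $L^2$-normalised copy $\phi_J$ of this function in each. Then $\|\phi_J\|\le Cd^{1/2}$, and $\|d^{-p-1/2}\sum_J\pm\phi_J\|_{(p)}\le C$ for all choices of signs.

For $d\ge8$, there are at least $2^{d/8}$ sign vectors at mutual Hamming distance at least $d/8$ (Tsybakov 2009, Lemma 2.9). Using $\lceil C\log n\rceil$ cells on the left half of $I$, we obtain curves $x_1,\dots,x_{n^3}$ supported there, with

$$\|x_u\|_{(p)}\le A/2,\qquad \|x_u-x_{u'}\|_2\ge3\delta\quad(u\ne u'),\qquad \delta=c(\log n)^{-p}\le1.$$

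On the right half, use $d=\lceil N^{1/(p+1)}\rceil$ cells for part (a) and $d=\lceil N^{1/(2p+1)}\rceil$ cells for part (b). From now on, $\phi_1,\dots,\phi_d$ are the functions on the right half, and $Q$ is the orthogonal projection onto their span. With independent fair signs $\omega_{uJ}$, put

$$e_u=d^{-1/2}\sum_J\omega_{uJ}\phi_J,\qquad \lambda=c_0d^{-p}.$$

Take $c_0$ so small that $\|\lambda e_u\|_{(p)}\le A/2$. Let $P$ be uniform on the curves $x_u+\lambda e_u$. Thus $\eta_i=x_{U_i}+\lambda e_{U_i}$, with iid uniform labels $U_i$. For large $n$, $\lambda\le\delta/2$.

*The posterior.* Let $\mathcal D$ be generated by the data, the labels and the random numbers of the reconstruction. Given $\mathcal D$, the signs are independent, with means $\pi_{uJ}$, say. For an unobserved label, $\pi_{uJ}=0$. If the labels are distinct and $u=U_i$, then

$$\pi_{uJ}=\tanh\Big\{\sigma^{-2}\lambda d^{-1/2}\sum_j\phi_J(j/N)Y_{ij}\Big\}=\tanh(\rho_J^2\omega_{uJ}+\rho_JZ_{iJ}). \tag{A.3}$$

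Here the $Z_{iJ}$ are iid standard normal, and

$$\rho_J^2=\sigma^{-2}\lambda^2d^{-1}\sum_j\phi_J^2(j/N)\le\rho^2:=C\lambda^2N/d.$$

For small $c_0$, $\rho^2\le1/24$ in both parts. In part (a), moreover, $\rho^2\le C\lambda$.

We have $\pi_{uJ}^2\le2\rho^2(1+Z_{iJ}^2)$ and $\Pr(\sum_JZ_{iJ}^2>2d)\le e^{-d/8}$. Hence the $\mathcal D$-measurable event

$$\mathcal E=\Big\{\text{the labels are distinct and }\max_u\sum_J\pi_{uJ}^2\le6\rho^2d\Big\}$$

has probability at least $1-n^{-1}-ne^{-d/8}$, which tends to one.

*The test functionals.* Let $Z$ be standard Gaussian in the range of $Q$, and put

$$f_0(x)=1-\exp(-\|Qx\|_2^2/2)=1-E\cos\langle x,Z\rangle.$$

The $k$th absolute moment of a standard normal variable is at most $k!$. By Hölder's inequality, $f_0\in\mathcal G_1(1)$. Also $f_0(x)\ge\|Qx\|_2^2/3$ when $\|Qx\|_2\le1$.

Let $\chi_u(x)=\chi(\|x-x_u\|_2^2/\delta^2)$, with $\chi$ from Lemma A.3. For vectors $\mathbf h=(h_u)$ in the unit ball of the range of $Q$, put

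$$F_{\mathbf h}(x)=\sum_u\chi_u(x)\langle x,h_u\rangle.$$

The supports of the $\chi_u$ are separated, and $\langle x,h_u\rangle=\langle x-x_u,h_u\rangle$. Take the least $m\ge1$ with $C_\gamma m^{1-\gamma}\le R\delta$, and set $\kappa=2^{-1-\gamma m}$. Lemma A.3 shows that $\kappa F_{\mathbf h}\in\mathcal G_\gamma(R)$ for every $\mathbf h$, and

$$m\le1+C\{(\log n)^p/R\}^{1/(\gamma-1)}.$$

Hence $\kappa\ge n^{-\epsilon/2}$ for large $n$. This holds with $R=1$ if $\gamma>p+1$, and with a sufficiently large $R$ if $\gamma=p+1$.

Define the $\mathcal D$-measurable vectors $z_u=\int\chi_u(x)Qx\,\hat P(dx)$, with coordinates $z_{uJ}$ in the basis $(\phi_J)$. Then $\hat PF_{\mathbf h}=\sum_u\langle z_u,h_u\rangle$. On the support of $\chi_u$ we have $\|Qx\|_2\le\delta\le1$. Because $\hat P$ is a probability measure, the Cauchy–Schwarz inequality gives

$$\sum_u\|z_u\|_2\le(3\hat Pf_0)^{1/2}. \tag{A.4}$$

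*Part (a).* Let $F=F_{\mathbf h}$ with $h_u=e_u$. Then $P_nF=\lambda$ and $P_nf_0\le\lambda^2/2$. Fix a small $c_1>0$. If $\hat Pf_0>c_1\lambda$, then $|\Delta f_0|\ge c_1\lambda/2$ for large $n$.

Suppose instead that $\hat Pf_0\le c_1\lambda$ and that $\mathcal E$ holds. Given $\mathcal D$, generate each $\omega_{uJ}$ independently by setting it to $\mathrm{sign}(\pi_{uJ})$ with probability $|\pi_{uJ}|$, and to a fresh fair sign otherwise. Write $\hat PF=X_1+X_2$, where $X_1$ collects the terms of the first kind and $X_2$ the rest. By Equation (A.4),

$$E(|X_1|\mid\mathcal D)\le d^{-1/2}\sum_{u,J}|z_{uJ}\pi_{uJ}|\le\sqrt6\,\rho\,(3c_1\lambda)^{1/2}\le\lambda/10,$$

provided $c_1$ is small enough.

Given $\mathcal D$ and the kinds of all terms, $X_1$ is fixed and $X_2$ is symmetric. Markov's inequality then yields $\Pr(\hat PF\le\lambda/2\mid\mathcal D)\ge2/5$.

Combining the two cases, with probability at least $2/5-o(1)$,

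$$\max(|\Delta f_0|,\kappa|\Delta F|)\ge\min(c_1,\kappa)\lambda/2.$$

Take $f=(f_0\pm\kappa F)/2$ with an independent fair sign. Then $|\Delta f|\ge\min(c_1,\kappa)\lambda/4$ with probability at least $1/5-o(1)$. This proves (a).

*Part (b).* On $\mathcal E$, maximising over $\mathbf h$ gives

$$\sup_{\mathbf h}|\Delta F_{\mathbf h}|\ge\frac1n\sum_i\|nz_{U_i}-\lambda e_{U_i}\|_2\ge\frac\lambda{nd}\sum_{i,J}\mathbf 1(z_{U_iJ}\,\omega_{U_iJ}\le0).$$

The last step uses $t^{1/2}\ge t$ on $[0,1]$. Given $\mathcal D$, the indicators are independent, with means at least $(1-|\pi_{U_iJ}|)/2$. Since $6\rho^2\le1/4$, these means average at least $1/4$. By Chebyshev's inequality, the right-hand side exceeds $\lambda/8$ with probability tending to one. Multiplying by $\kappa$ proves (b). ∎

*Proof of Theorem 2.4* Let $\gamma<p+1$. Both positive statements follow from Theorem 2.1.

For the negative statements, compare the point masses at $0$ and at $cN^{-p}\sin(\pi Nt)$. Both curves lie in $\mathcal B$ for small $c$, and the data have the same distribution under each. The functional $f(x)=\sin\{x(1/(2N))\}$ belongs to $\mathcal G_1(1)$, and its two values differ by $\sin(cN^{-p})$. Under one of the two laws, $|\Delta f|\ge\sin(cN^{-p})/2$ with probability at least $1/2$. This excludes $\beta<1/(2p)$.

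Now let $\gamma\ge p+1$. We have

$$\frac{\beta p}{p+1}<\frac12\iff\beta<\beta_\gamma,\qquad \frac{\beta p}{2p+1}<\frac12\iff\beta<\beta^*_\gamma.$$

The negative statements therefore follow from Proposition 3.4 with a small $\epsilon$.

For the positive statements, take $\hat\eta_i=SY_i$, where $S$ is the smoother from the whole grid into $\mathcal H_K$. Expand $f$ to first order about $\eta_i$. The terms $f'(\eta_i)[S\varepsilon_i]$ are conditionally independent and centred, so Lemma A.1 gives, uniformly in $f\in\mathcal G_\gamma(R)$,

$$E|\Delta f|\le C\{K^{-p}+K^\nu(nN)^{-1/2}+K^{2\nu}/N\}.$$

With $K=\lceil N^{1/(p+1)}\rceil$ and $\nu$ close to $1/2$, this is $o(n^{-1/2})$ if $\beta>\beta_\gamma$.

Also, by the argument of Zhang and Chen (2007),

$$\sup_{f\in\mathcal G_\gamma(R)}|\Delta f|\le R^2n^{-1}\sum_i\|\hat\eta_i-\eta_i\|,$$

and the right-hand side has expectation at most $C(K^{-p}+K^\nu N^{-1/2})$. With $K=\lceil N^{1/(2p+1)}\rceil$ and $\nu$ close to $1/2$, this is $o(n^{-1/2})$ if $\beta>\beta^*_\gamma$. ∎

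*Proof of Theorem 2.5* (i) Use $d$, $\lambda$, $\rho$, $Q$, $Z$ and $f_0$ from part (a) of the proof of Proposition 3.4. Let all the curves equal $\lambda e$, where $e=d^{-1/2}\sum_J\omega_J\phi_J$ has independent fair signs. Put

$$f_e(x)=\langle x,e\rangle\exp(-\|Qx\|_2^2/2)=E_Z\{\langle e,Z\rangle\sin\langle x,Z\rangle\}.$$

The $(k+1)$th absolute normal moment is also at most $k!$, so $f_e\in\mathcal G_1(1)$.

Write $\hat P_if_e=\langle z_i,e\rangle$, where $z_i=\int Qx\exp(-\|Qx\|_2^2/2)\,\hat P_i(dx)$. Since $te^{-t}\le2(1-e^{-t/2})$, Jensen's inequality gives $\|z_i\|_2^2\le2\hat P_if_0$. Equation (A.3), applied to the data $Y_i$ of one subject, gives $E\|E(e\mid Y_i)\|_2^2\le2\rho^2$. Hence

$$E\hat Pf_e=\frac1n\sum_iE\langle z_i,E(e\mid Y_i)\rangle\le2\rho\,(E\hat Pf_0)^{1/2}\le C(\lambda E\hat Pf_0)^{1/2}.$$

For a small $c_1>0$, either $E\hat Pf_0\ge c_1\lambda$ or $E\hat Pf_e\le\lambda/4$. The true values satisfy $P_nf_0\le\lambda^2/2$ and $P_nf_e\ge\lambda/2$. So for some fixed $e$ and some $f\in\{f_0,f_e\}$, we have $|E(\Delta f\mid e)|\ge c\lambda$.

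Given $e$, the $\hat P_if$ are independent and bounded by one, so $\mathrm{var}(\Delta f\mid e)\le1/n$. As $n^{1/2}\lambda\to\infty$, it follows that $n^{1/2}|\Delta f|\to\infty$ in probability.

(ii) Fix $0<\epsilon<1/2-\beta p/(p+1)$. For each $k\ge1$, apply Proposition 3.4(a) with the interval $I_k=[2^{-k},2^{1-k}]$ and the radius $2^{-k}A$. Choose increasing sample sizes $n_k$, so large that the proposition applies and its lower bound is at least $k2^kn_k^{-1/2}$.

Draw the resulting pairs $(P^{(k)},f_k)$ independently, together with independent fair signs $\xi_k$. Let $P$ be the law of the sum of independent draws from all the $P^{(k)}$, and let $f=\sum_k\xi_k2^{-k}f_k$. Then $P$ is concentrated on $\mathcal B$, and $f\in\mathcal G_\gamma(1)$.

At sample size $n_k$, the summands other than the $k$th act as independent random numbers. They vanish on $I_k$, so they do not affect $P_nf_k$. Hence $\Pr(n_k^{1/2}2^{-k}|\Delta f_k|\ge k)\ge1/6$. As $\xi_k$ is independent of everything else,

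$$\Pr(n_k^{1/2}|\Delta f|\ge k)\ge1/12.$$

Let $q_k$ be the conditional probability of this last event given all the pairs and signs. The reverse Fatou lemma gives $E\limsup_kq_k\ge1/12$. Some realisation of $(P,f)$ therefore has $\limsup_kq_k\ge1/12$, and for it $n^{1/2}\Delta f$ is not bounded in probability. ∎
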